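# Learning Local Probabilistic Explanations for Almost All Instances

Claude

*Autonomous unpublished manuscript*

## Abstract

A local probabilistic explanation of a prediction $f(x)$ is a small set $K$ of features such that a random input agreeing with $x$ on $K$ is likely to receive the same label. Under product distributions, near-optimal *global* explanations are fixed-parameter tractable, whereas local ones are intractable in the worst case. We ask how much probability the hard instances $x$ can carry, and show that it is very little. For every black-box classifier, every product distribution, and all but a $\delta$ fraction of instances, an explanation of size at most $k$ with relevance within $\epsilon$ of optimal can be found in time $((k+\ln(1/\delta))/\epsilon)^{O(k)}\,\tilde O(d)$, where $d$ is the dimension. The bound does not depend on the alphabet sizes, the marginal probabilities, or the number of classes. We also determine the query complexity. Up to factors polynomial in $1/\epsilon$ and $\ln d$, it is $\Theta(\lambda/\ln\lambda)^k$ with $\lambda=3+\ln(1/\delta)/k$, whenever $d\ge k\lambda/\ln\lambda$. The main tool is an algorithm that recovers all large feature interactions of order at most $k$ at a typical instance, with no sparsity assumption.

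## 1 Introduction

When a classifier takes part in a consequential decision, the person concerned needs to know which of their own attributes produced it. Anchors [24] and probabilistic abductive explanations [26] answer with a short list of features. Given a classifier $f$ over $d$ features, a distribution $\mathcal D$, and an instance $x$, the *local relevance* of $K\subseteq[d]$ is

$$v_x(K)=\mathbb P_{z\sim\mathcal D}\big[f(z)=f(x)\mid z_K=x_K\big].\tag{1}$$

The task is to maximize (1) subject to $|K|\le k$. The *global* task [2, 3] asks instead for a single set maximizing $\mathbb E_{x\sim\mathcal D}[v_x(K)]$.

Koriche and Bounia [19] recently proved that the global task is fixed-parameter tractable under product distributions. Their algorithm achieves additive error $\epsilon$ in time polynomial in $d$ and $(ck/\epsilon)^k$, where $c$ is the alphabet size. They set this against the local task, which resists both approximation and parameterization [1, 23, 26].

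A global explanation, however, may say little about any particular decision. Consider a fraud detector with $d$ categorical features, such as `Merchant`, `Device` and `Postcode`, each with $d$ equally likely values. For every triple of features, one randomly chosen combination of values is blacklisted. On average, a constant fraction of transactions is flagged, and each of them has a perfect explanation of size three. But the triple varies from one transaction to the next. Each blacklisted combination has probability $d^{-3}$, so it leaves almost no trace in any single Fourier coefficient of $f$.

This suggests a question lying between the two tasks. Suppose that $x$ is drawn from $\mathcal D$, as in the global task, but is entitled to its own near-optimal explanation, as in the local one. *With a given computational budget, what fraction of instances must be left unexplained?*

Our answer is expressed through

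$$\lambda=3+\frac{\ln(1/\delta)}{k},\qquad \Lambda=\frac{\lambda}{\ln\lambda}.\tag{2}$$

We give an algorithm that finds an $\epsilon$-optimal local explanation for all but a $\delta$ fraction of instances. For an absolute constant $C$, it uses

$$(C\Lambda)^k\,\epsilon^{-C}\ln\Lambda\,\ln(d\Lambda)\ \text{ queries}\qquad\text{and}\qquad\Big(\frac{k+\ln(1/\delta)}{\epsilon}\Big)^{O(k)}\tilde O(d)\ \text{ time}$$

(Theorem 2). For example, $2^{O(k)}\mathrm{poly}(1/\epsilon)\ln d$ queries suffice to explain a $1-e^{-k}$ fraction of all predictions, even with continuous features. Conversely, when $d\ge k\Lambda$, every algorithm needs $\Omega(\Lambda)^k$ queries, and $2^{\Omega(k)}$ queries even for constant $\delta$ (Theorem 3). Thus the base $\Theta(d/k)$ in the cost of exhaustive search is replaced by $\Theta(\Lambda)$, and by nothing smaller.

The algorithm expands $v_x$ into interactions, that is, Möbius coefficients. Parseval's identity is unavailable for this expansion, and a large interaction can be cancelled by higher-order ones as soon as further features are revealed. Our central lemma shows that this rarely happens. At almost every $x$, every large interaction remains detectable when the other features are revealed at random at a rate of order $1/\Lambda$. It can then be found by a Fourier search over masks.

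## 2 Related Work

Call $K$ an *$\epsilon$-optimal* explanation of $x$ if $|K|\le k$ and $v_x(K)\ge\max_{|K'|\le k}v_x(K')-\epsilon$. Exact versions of the local problem are hard for neural networks [26] and decision trees [1], and $\mathsf W[2]$-hard in $k$ [23]. Guarantees are known for linear models [25], for certificates of monotone functions [4], and for sparse linear explanations in terms of their fidelity; see [20] for the latter and a recent account of the area.

The closest result is due to Blanc, Lange and Tan [5], who introduced the idea of explaining *most* instances of an arbitrary black box. They work with uniform binary features and run in polynomial time. Their explanations have size polynomial in $1/\epsilon$, $1/\delta$ and the average certificate complexity of $f$. In contrast, we respect the size limit, compete with the optimum at each instance, and allow every product distribution. Theorem 3 shows that an exponential dependence on $k$ is then unavoidable.

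If all marginal probabilities are at least $\alpha$, the spectral approximation of [19] also controls (1) at every instance, because a function of $k$ features satisfies $\|g\|_\infty\le\alpha^{-k/2}\|g\|_2$. This costs $\alpha^{-O(k)}$ queries, which is no better than exhaustive search in the example above. Our results concern bounds that are free of $\alpha$.

Kang et al. [18] and Erginbas et al. [9] recover the Möbius transform of a set function with few queries, assuming that it is sparse and that its support is random or its coefficients do not cancel. Theorem 1 replaces such assumptions by the randomness of the instance. The identification of interactions with components of the functional ANOVA decomposition is standard [11].

Several of our tools have known origins. Pointwise large Efron–Stein components and their symmetrization are central to Bourgain's sharp threshold theorem [7]; see [22, §10.4–10.5]. Lemmas 1 and 4 are quantitative forms of estimates from that proof. Lemma 3 is the Goldreich–Levin algorithm [12, 21], with Rackoff's analysis and the coding idea of Feldman [10]. Bounding a polynomial from below on an interval through its constant term is classical [6], and Kalai and Teng [17] use perturbed biases to prevent cancellations in a related way. Our selection step adapts the branching of Gopalan, Levin and Wieder [13], who list skewed subcubes of the Boolean cube.

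## 3 A Pointwise Spectral Framework

Let $\mathcal D=\mathcal D_1\times\dots\times\mathcal D_d$ be a product of arbitrary probability distributions on $\Omega=\Omega_1\times\dots\times\Omega_d$. Let $f$ be a measurable classifier with countably many labels. We read (1) as $\mathbb P_{z\sim\mathcal D}[f(x_K,z_{\bar K})=f(x)]$, where $\bar K=[d]\setminus K$. Queries to $f$, draws from a marginal, and arithmetic operations have unit cost. Throughout, $d\ge2$, $1\le k\le d$, and $\epsilon,\delta\in(0,1/4]$. Note that $\Lambda\ge e$. The notation $\tilde O(d)$ hides a fixed power of $\ln d$.

A *$(k,\epsilon,\delta)$-explainer* is a randomized algorithm with the following property. For all $f$ and $\mathcal D$, there is an *exceptional set* of probability at most $\delta$ such that, on every $x$ outside this set, the algorithm returns an $\epsilon$-optimal explanation with probability at least $2/3$. The constant $2/3$ concerns only internal randomness. It can be amplified by repeating the algorithm with accuracy $\epsilon/2$ and comparing the outputs by sampling.

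### 3.1 Interactions and Orthogonal Components

Let $E_i$ be the operator that averages over feature $i$. The *Efron–Stein components* [8] of a bounded function $h$ are

$$h^{=T}=\prod_{i\in T}(I-E_i)\prod_{i\notin T}E_i\,h,\qquad T\subseteq[d].$$

We use three standard facts [22, §8.3]: the value $h^{=T}(x)$ depends only on $x_T$, and

$$\mathbb E_z[h(x_K,z_{\bar K})]=\sum_{T\subseteq K}h^{=T}(x),\qquad\sum_T\|h^{=T}\|_2^2=\|h\|_2^2.$$

For an instance $x$ with label $y$, the *interaction* of $T$ at $x$ is $m_x(T)=h^{=T}(x)$, where $h=\mathbb I[f=y]$. Thus $v_x(K)=\sum_{T\subseteq K}m_x(T)$. For disjoint $T$ and $J$, the *conditional interaction* is $m_x(T\mid J)=\sum_{U\subseteq J}m_x(T\cup U)$. Regrouping terms, and then applying Möbius inversion, gives

$$v_x(K)=\sum_{T\subseteq K\setminus J}m_x(T\mid J)\quad(J\subseteq K),\qquad m_x(T\mid J)=\sum_{U\subseteq T}(-1)^{|T\setminus U|}v_x(J\cup U).\tag{3}$$

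In particular, $m_x(\varnothing\mid J)=v_x(J)$. The following inequality is the source of the quantity $\Lambda$.

**Lemma 1.** Let $p\ge3$, and let $w_1,\dots,w_d\in\mathbb C$ satisfy $|w_i|\le\frac{\ln p}{8p}$. For every bounded $h:\Omega\to\mathbb C$,

$$\Big\|\sum_T\Big(\prod_{i\in T}w_i\Big)h^{=T}\Big\|_p\le\|h\|_p .$$

### 3.2 The Interaction Recovery Algorithm

Fix $\theta\in(0,1/2]$, and call $T$ *heavy* at $x$ if $|T|\le k$ and $|m_x(T)|\ge\theta$. To test many sets with the same query, we must reveal many features of $x$ at once. The effect on $T$ is described by its *profile*

$$P_{x,T}(q)=\sum_{U\subseteq\bar T}q^{|U|}\,m_x(T\cup U).$$

For $q\in[0,1]$, this equals $\mathbb E_S[m_x(T\mid S)]$, where $S$ contains each feature outside $T$ independently with probability $q$. We are interested in $P_{x,T}(0)=m_x(T)$, but we can search efficiently only when $q$ is not too small. Set

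$$M=\frac{2(2e)^k}{\theta},\qquad n=\Big\lceil\log_2\frac M\theta\Big\rceil,\qquad\tau=\frac{\theta}{4\cdot2^k\,8^n},\qquad q_j=\frac{1+j/n}{256\Lambda}\quad(0\le j\le n).$$

Then $n=O(k+\ln(1/\theta))$ and $1/\tau\le2^{O(k)}\theta^{-7}$.

**Lemma 2.** For all $x$ outside a set of probability at most $\delta/8$, every set $T$ that is heavy at $x$ satisfies $|P_{x,T}(q_j)|\ge2^{k+1}\tau$ for some $j\in\{0,\dots,n\}$.

The dimension is absent from this statement for the following reason. Whether $T$ is heavy for a given label is decided by $x_T$ alone, whereas cancelling it requires the *remaining* features to be atypical. The union bound therefore runs over the heavy sets only, and their expected number is at most $\theta^{-2}$.

For $g:\mathbb F_2^d\to[0,1]$, write $\chi_T(u)=(-1)^{\sum_{i\in T}u_i}$ and $\hat g(T)=\mathbb E_u[g(u)\chi_T(u)]$, with $u$ uniform. A *sampling oracle* for $g$ returns, on input $u$, a fresh random bit with mean $g(u)$.

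**Lemma 3.** There is a procedure that makes $O(\tau^{-2}k\ln d)$ calls to a sampling oracle for $g$, runs in time $\mathrm{poly}(k/\tau)\,\tilde O(d)$, and lists at most $b=O(\tau^{-2})$ sets of size at most $k$. Each $T$ with $|T|\le k$ and $|\hat g(T)|\ge\tau$ is listed with probability at least $1/2$.

We apply it to the functions $g_R(u)=v_x(\{i\in R:u_i=1\})$, for $R\subseteq[d]$. Once $f(x)$ is known, each oracle call costs one query to $f$.

> **Algorithm 1: Interaction Recovery**
>
> **Input:** query access to $f$, distribution $\mathcal D$, instance $x$, parameters $k,\theta,\delta$.
>
> 1. Set $\beta=\tau(128\Lambda)^{-k}/(2n+2)$, $N=\lceil\beta^{-1}\ln(6b/\beta)\rceil$, and $\mathcal L=\varnothing$.
> 2. Repeat $N$ times. Draw $j$ uniformly from $\{0,\dots,n\}$. Form $R$ by including each feature independently with probability $2q_j$. Apply Lemma 3 to $g_R$, and add the listed sets to $\mathcal L$.
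> 3. For $T\in\mathcal L$, let $\tilde m(T)$ be the mean of $\lceil2\cdot4^k\theta^{-2}\ln(12Nb)\rceil$ independent copies of $2^{|T|}(-1)^{|T\setminus U|}\,\mathbb I[f(x_U,z_{\bar U})=f(x)]$, where $U\subseteq T$ is uniform and $z\sim\mathcal D$.
> 4. Return $\tilde m$, with $\tilde m(T)=0$ for $T\notin\mathcal L$.

**Theorem 1.** There is an absolute constant $C$ such that the following holds for all $f$ and $\mathcal D$. For every $x$ outside a set of probability at most $\delta/8$, at most $(C\Lambda)^k\theta^{-C}$ sets are heavy at $x$, and with probability at least $2/3$ the output of Algorithm 1 satisfies

$$|\tilde m(T)-m_x(T)|\le\theta\qquad\text{for all }|T|\le k.\tag{4}$$

On every input, $|\mathcal L|\le Z:=(C\Lambda)^k\theta^{-C}\ln\Lambda$, the number of queries is at most $Z\ln(d\Lambda)$, and the running time is $Z\ln\Lambda\cdot\tilde O(d)$.

The proofs of this section are given in Appendix A.

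## 4 A Local Explanation Algorithm

Theorem 1 yields a sparse surrogate $\tilde v(K)=\sum_{T\subseteq K}\tilde m(T)$ that is accurate on all sets of size at most $k$. It remains to maximize it. Trying all unions of $k$ listed sets would cost about $|\mathcal L|^k$, which is exponential in $k^2$. We avoid this through a pointwise substitute for Parseval's identity.

### 4.1 Conditional Energy of a Typical Instance

Set $s=3+\ln(1/\delta)+k\ln(d+1)$.

**Lemma 4.** For all $x$ outside a set of probability at most $\delta/8$, every $J$ with $|J|\le k$ satisfies

$$\sum_{T\subseteq\bar J}(8s)^{-2|T|}\,m_x(T\mid J)^2\le e^2.$$

### 4.2 Recovery, Branching, and Subset Selection

Set $\eta=\epsilon/4$, $\theta=\eta\,4^{-k}/2$ and $\Gamma=(16eks/\eta)^2$. Let $\tilde m(T\mid J)=\sum_{U\subseteq J}\tilde m(T\cup U)$. Call $J\cup T$ a *child* of $J$ if $T$ is nonempty and disjoint from $J$, $|J\cup T|\le k$, and

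$$|\tilde m(T\mid J)|\ge\eta\max\{k^{-|T|},2^{-k}\}.$$

Let $\mathcal F$ consist of $\varnothing$ and all its descendants.

**Lemma 5.** (a) Every $K$ with $|K|\le k$ contains some $J\in\mathcal F$ with $|\tilde v(K)-\tilde v(J)|\le3\eta$.

(b) If (4) and the conclusion of Lemma 4 hold, then $|\tilde v(K)-v_x(K)|\le\eta/4$ for all $|K|\le k$, and $|\mathcal F|\le(2\Gamma)^k$.

> **Algorithm 2: Local Explainer**
>
> **Input:** query access to $f$, distribution $\mathcal D$, instance $x$, parameters $k,\epsilon,\delta$.
>
> 1. *Recovery.* Run Algorithm 1 with threshold $\theta=\eta\,4^{-k}/2$.
> 2. *Branching.* Generate $\mathcal F$ by breadth-first search. If more than $(2\Gamma)^k$ sets appear, return $\varnothing$.
> 3. *Selection.* Return a set of $\mathcal F$ that maximizes $\tilde v$.

**Theorem 2.** Algorithm 2 is a $(k,\epsilon,\delta)$-explainer. For an absolute constant $C$, it makes at most $(C\Lambda)^k\epsilon^{-C}\ln\Lambda\,\ln(d\Lambda)$ queries and runs in time $((k+\ln(1/\delta))/\epsilon)^{Ck}\,\tilde O(d)$.

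*Sketch of proof.* Outside the exceptional sets of Theorem 1 and Lemma 4, an optimal explanation contains a member of $\mathcal F$ whose surrogate value is at most $3\eta$ lower. Passing between $v_x$ and $\tilde v$ loses another $\eta/2$. The children of a set are found in one pass over $\mathcal L$, and the factor $\ln^{2k}(d+1)$ in $\Gamma^k$ is at most $(2k)!\,(d+1)$. The full proof is in Appendix A.3. ∎

Since $\ln^{j}(1/\delta)\le j!/\delta$, the running time is also at most $(k/\epsilon)^{O(k)}\tilde O(d)/\delta$. The algorithm is therefore fixed-parameter tractable in $k$ and $1/\epsilon$ alone, even when $\delta$ is inverse polynomial in $d$.

The same computation solves the problem of finding a shortest, or cheapest, explanation of prescribed relevance.

**Corollary 1.** Consider any cost on feature sets that is nondecreasing under inclusion, and any threshold $\gamma$. Suppose that some $K$ with $|K|\le k$ has $v_x(K)\ge\gamma$. Under the hypotheses of Lemma 5(b), a cheapest $J\in\mathcal F$ with $\tilde v(J)\ge\gamma-13\eta/4$ exists, costs no more than $K$, and satisfies $v_x(J)\ge\gamma-\epsilon$.

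*Proof.* The subset of $K$ given by Lemma 5(a) passes the test. Every set that passes it has relevance at least $\gamma-7\eta/2$. ∎

In the experiments of [19], $\mathcal D$ is the product of the marginals of the data. The instances that users submit would then follow the data distribution, not $\mathcal D$. The mild dependence on $\delta$ covers this case too.

**Corollary 2.** Let $\nu$ be any distribution with $\mathrm{KL}(\nu\,\|\,\mathcal D)\le\kappa$, and let $\delta_0\in(0,1/2]$. If $\ln(1/\delta)=(\kappa+\ln2)/\delta_0$, then the exceptional set $X$ of Algorithm 2 satisfies $\nu(X)\le\delta_0$.

*Proof.* The data-processing inequality gives $\kappa\ge\nu(X)\ln(1/\delta)-\ln2$. ∎

When $\mathcal D$ is the product of the marginals of $\nu$, this divergence is the total correlation of the features.

## 5 Optimality of the Explainer

We now show that the base $\Lambda$, the exponential dependence on $k$, and a logarithmic dependence on $d$ are each necessary. The bounds hold for binary features and labels, a known distribution, and unlimited computation.

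**Theorem 3.** Let $d\ge k\Lambda$. If a $(k,\epsilon,\delta)$-explainer makes at most $Q$ queries, then:

1. $Q\ge\log_2(d/(2k))$;
2. $Q\ge\frac14(\Lambda/21)^k$;
3. $Q\ge e^{k/10}$, provided that $k$ exceeds an absolute constant.

*Sketch of proof.* For the second bound, about $k\Lambda/2$ features take a rare value simultaneously, which happens with probability at least $4\delta$. The explanation is a hidden $k$-subset of them, and the classifier conceals it from any query showing more than $9k$ of these rare values. For the third, we modify a parity function on two antipodal Hamming balls of exponentially small volume. Fixing $k$ suitable features of a typical instance drives a random input into either ball, but locating the balls takes exponentially many queries. See Appendix A.4. ∎

For $d\ge k\Lambda$, Theorems 2 and 3 agree up to a factor $2^{O(k)}\epsilon^{-O(1)}\ln^2d$. In particular, if $\epsilon$ is constant and $k\ge\ln\ln d$, the optimal number of queries satisfies $Q^{1/k}=\Theta(\Lambda)$.

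The global algorithm of [19] is polynomial in the logarithm of its inverse failure probability. For local explanations, a polynomial dependence on $\ln(1/\delta)$ is unlikely even when the classifier is given explicitly.

**Proposition 1.** Suppose that Boolean circuits $f$ admit a $(k,1/4,\delta)$-explainer running in time $\varphi(k)\,\mathrm{poly}(|f|,\ln(1/\delta))$ for some computable $\varphi$. Then $k$-Clique has a randomized fixed-parameter algorithm.

*Proof.* Given a graph on $[d]$ and $k<d$, let $\mathcal D_i(1)=1/(4d)$. Let $f(z)=+1$ exactly when $z=\mathbf 1$ or the ones of $z$ form a clique of size exactly $k$. With $\delta=(4d)^{-d}/2$, the instance $x=\mathbf 1$ cannot be exceptional. For $|K|\le k$, the ones of $(x_K,z_{\bar K})$ are exactly $K$ with probability at least $3/4$. Hence $v_x(K)\ge3/4$ if $K$ is a $k$-clique, and $v_x(K)\le1/4$ otherwise. A $1/4$-optimal explanation is therefore a $k$-clique whenever one exists. ∎

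## 6 Limitations and Perspectives

Under product distributions, the parameterized hardness of near-optimal local explanation is confined to a very small set of instances. Theorems 2 and 3 quantify the trade-off between the probability of this set and the number of queries.

Three limitations remain. First, our results are asymptotic: the constant $C$ is large, and we report no experiments. Second, the algorithm does not certify that a given instance is typical. The relevance of its output can always be checked by sampling, but this does not establish optimality. Third, relevance is always measured under a product distribution. Corollary 2 allows dependence in the instance being explained, but not in the random input to which it is compared.

There is also a gap between the $2^{O(k)}$ queries and the $k^{O(k)}$ time that we need for constant $\epsilon$ and $\delta$. It arises only in the branching step. Whether explanations of size $\Theta(\ln d)$ can be optimized in polynomial time for most instances is left open.

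## A Technical Appendix: Proofs

### A.1 Interactions and Orthogonal Components

**Proof of Lemma 1.** Put $r=\ln p/(8p)$, so that $r<1/20$. The operator in the statement is the product of the operators $E_i+w_i(I-E_i)$. It suffices to show that each of them is a contraction. After fixing all features but one, this amounts to

$$\mathbb E|a+wX|^p\le\mathbb E|a+X|^p$$

for $a\in\mathbb C$, $|w|\le r$, and a bounded complex variable $X$ with mean zero. The case $a=0$ is clear, so we may scale to $a=1$. Define $\psi(u)=|1+u|^p-1-p\,\mathrm{Re}\,u$. Since $X$ has mean zero, it is enough to prove $\psi(wu)\le\psi(u)$ for every $u\in\mathbb C$. Let $t=|u|$.

*Case $t\le4$.* Bernoulli's inequality applied to $(1+2\,\mathrm{Re}\,u+t^2)^{p/2}$ gives $\psi(u)\ge pt^2/2$. The Hessian of $\zeta\mapsto|\zeta|^p$ on $\mathbb R^2$ has operator norm $p(p-1)|\zeta|^{p-2}$. By Taylor's theorem and $(1+4r)^p\le e^{4rp}=\sqrt p$,

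$$\psi(wu)\le\frac{p^2}{2}(1+4r)^p\,r^2t^2\le\frac{pt^2}{2}\cdot\frac{\ln^2p}{64\sqrt p}\le\frac{pt^2}{2}.$$

The last step uses $\ln p\le4p^{1/4}$.

*Case $t>4$.* Here $|1+u|\ge3t/4$ and $|1+wu|\le3t/10$. Moreover, $(3t/4)^p\ge3^{p-1}(3t/4)\ge9pt/4$, because $3^{p-1}\ge3p$. Therefore

$$\psi(u)-\psi(wu)\ge\big(1-(2/5)^3\big)\frac{9pt}{4}-\frac{21pt}{20}>0.\qquad∎$$

### A.2 The Interaction Recovery Algorithm

We first show that a polynomial with controlled coefficients and a large constant term cannot be too small on an interval away from zero.

**Proposition 2.** Let $P(q)=\sum_i a_iq^i$ satisfy $|a_0|\ge\theta$ and $|a_i|\le Mr^{-i}$ for all $i$. Let $n\ge\log_2(M/\theta)$ be a positive integer, and let $q_j=\frac r{32}(1+j/n)$. Then $\max_{0\le j\le n}|P(q_j)|\ge8^{-n}\theta/2$.

*Proof.* Let $P_0$ be the truncation of $P$ to degree $n$. Lagrange interpolation gives $a_0=\sum_{j=0}^n\ell_jP_0(q_j)$, where

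$$|\ell_j|=\prod_{0\le i\le n,\ i\ne j}\frac{n+i}{|i-j|}\le\frac{(2n)!}{n!\,j!\,(n-j)!}=\binom{2n}{n}\binom nj .$$

Hence $\sum_j|\ell_j|\le8^n$, and $|P_0(q_j)|\ge8^{-n}\theta$ for some $j$. Since $q_j\le r/16$,

$$|P(q_j)-P_0(q_j)|\le M\sum_{i>n}16^{-i}=\frac{M\,16^{-n}}{15}\le\frac{8^{-n}\theta}{15}.\qquad∎$$

**Proof of Lemma 2.** Let $r=1/(8\Lambda)=\ln\lambda/(8\lambda)$. Fix a label $y$ and a set $T$ with $|T|\le k$, and let $h=\mathbb I[f=y]$. For every instance $x$, whatever its label, define

$$P(w)=\sum_{U\subseteq\bar T}w^{|U|}h^{=T\cup U}(x)=\sum_ia_iw^i,\qquad A_{y,T}(x)=\max_i|a_i|\,r^i .$$

When $f(x)=y$, the polynomial $P$ is the profile $P_{x,T}$.

Condition on $x_T$. Let $g$ be the function of the remaining features obtained by fixing $x_T$ in $\prod_{i\in T}(I-E_i)h$. Then $|g|\le2^k$, and $g^{=U}=h^{=T\cup U}(x_T,\cdot)$ for $U\subseteq\bar T$. Lemma 1 with $p=\lambda$ gives

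$$\mathbb E\big[|P(w)|^\lambda\,\big|\,x_T\big]\le2^{k\lambda}\qquad\text{whenever }|w|=r.$$

By Cauchy's formula and Jensen's inequality, $A_{y,T}(x)^\lambda$ is at most the average of $|P(w)|^\lambda$ over this circle. Markov's inequality then yields

$$\mathbb P\big[A_{y,T}(x)>M\,\big|\,x_T\big]\le\Big(\frac{2^k}{M}\Big)^\lambda=\Big(\frac\theta2\Big)^\lambda e^{-k\lambda}\le\frac{\theta^2\delta}{8},$$

where we used $\lambda\ge3$ and $k\lambda\ge\ln(1/\delta)$.

The event $|h^{=T}(x)|\ge\theta$ depends only on $x_T$ and has probability at most $\|h^{=T}\|_2^2/\theta^2$. Consequently,

$$\mathbb P\big[\,|h^{=T}(x)|\ge\theta\ \text{ and }\ A_{y,T}(x)>M\,\big]\le\frac\delta8\,\|h^{=T}\|_2^2 .$$

The sum of these bounds over $T$ is at most $\frac\delta8\mathbb P[f=y]$, and the further sum over $y$ is at most $\delta/8$. If none of these events occurs, take $y=f(x)$. The profile of every heavy set then satisfies the hypotheses of Proposition 2. Since $8^{-n}\theta/2=2^{k+1}\tau$, the lemma follows. ∎

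**Proof of Lemma 3.** We use two facts from coding theory. First, the parity-check matrix of a binary BCH code provides a linear map on $\mathbb F_2^d$, with $O(k\ln d)$ output bits, from whose value any vector of weight at most $k$ can be recovered in time $\mathrm{poly}(k)\,\tilde O(d)$ [15]. Second, there are explicit binary linear codes of constant rate that can be decoded in polynomial time from a constant fraction $\alpha_0>0$ of errors [16].

Composing the two gives a matrix $A$ with rows $a_1,\dots,a_\ell\in\mathbb F_2^d$, where $\ell=O(k\ln d)$. Any set $T$ of size at most $k$ can be recovered from any word within distance $\alpha_0\ell$ of $A\mathbf 1_T$.

Let $t$ be the least integer with $2^t-1\ge2/(\alpha_0\tau^2)$, and draw $B\in\mathbb F_2^{d\times t}$ uniformly. For each $j\le\ell$ and each nonzero $\xi\in\mathbb F_2^t$, call the oracle at $B\xi+a_j$, and let $Y_{j,\xi}$ be the answer. For each $\sigma\in\mathbb F_2^t$, form the word whose $j$th bit is $1$ exactly when $\sum_{\xi\neq0}(-1)^{\sigma\cdot\xi}Y_{j,\xi}<0$. Decode this word and its complement, and list the results of size at most $k$. The list has at most $b=2^{t+1}$ entries, and the resource bounds follow.

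Suppose $|T|\le k$ and $|\hat g(T)|\ge\tau$, and consider $\sigma=B^\top\mathbf 1_T$. For fixed $j$, the summands are $\chi_T(B\xi)Y_{j,\xi}$. They are pairwise independent, are bounded by $1$, and have mean $\hat g(T)\chi_T(a_j)$. By Chebyshev's inequality, their sum fails to have the sign of this mean with probability at most $\alpha_0/2$. By Markov's inequality, with probability at least $1/2$ this happens for at most $\alpha_0\ell$ indices $j$. Since $\chi_T(a_j)=(-1)^{(A\mathbf 1_T)_j}$, the word or its complement then decodes to $T$. ∎

**Proof of Theorem 1.** Fix $x$ satisfying the conclusion of Lemma 2. Let $T$ be heavy, and let $j$ be an index with $|P_{x,T}(q_j)|\ge2^{k+1}\tau$.

*One trial.* A trial selects this index and a set $R\supseteq T$ with probability at least $(128\Lambda)^{-k}/(n+1)$. For such an $R$, the second identity in (3) gives

$$\hat g_R(T)=(-2)^{-|T|}\,\mathbb E_S[m_x(T\mid S)],$$

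where $S$ is a uniform subset of $R\setminus T$. When $R$ is random, conditioned on $j$ and on $T\subseteq R$, the set $S$ contains each feature outside $T$ independently with probability $q_j$. The conditional mean of $\hat g_R(T)$ is therefore $(-2)^{-|T|}P_{x,T}(q_j)$, which has modulus at least $2\tau$. As $|\hat g_R(T)|\le1$, we have $|\hat g_R(T)|\ge\tau$ with conditional probability at least $\tau$. By Lemma 3, the trial lists $T$ with overall probability at least $\beta$.

*All trials.* A trial lists at most $b$ sets, so there are at most $b/\beta$ heavy sets. The probability that one of them is never listed is at most $(b/\beta)e^{-\beta N}\le1/6$.

*Estimation.* By (3), the variable averaged in Step 3 has mean $m_x(T)$, and it is bounded by $2^k$ in absolute value. By Hoeffding's inequality [14], each estimate errs by more than $\theta$ with probability at most $1/(6Nb)$. Since $|\mathcal L|\le Nb$, with probability at least $2/3$ all heavy sets are listed and all estimates are accurate. Unlisted sets of size at most $k$ then have $|m_x(T)|<\theta$, which proves (4).

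*Cost.* The quantities $n$, $1/\tau$ and $b$ are at most $2^{O(k)}\theta^{-O(1)}$. Hence $b/\beta\le O(\Lambda)^k\theta^{-O(1)}$, and both $\ln(6b/\beta)$ and $\ln(12Nb)$ are $O(k\ln\Lambda+\ln(1/\theta))$. This bounds the number of heavy sets and gives $Nb\le Z$. Step 2 makes $O(N\tau^{-2}k\ln d)$ queries, and Step 3 makes $O(Nb\,4^k\theta^{-2}\ln(12Nb))$. For $C$ large enough, the total is at most $Z\ln(d\Lambda)$. Forming a query takes time $O(d)$, and the remaining work is bounded by Lemma 3. ∎

### A.3 The Local Explanation Algorithm

**Proof of Lemma 4.** Put $\rho=1/(8s)$, so that $\rho\le\ln s/(8s)$. Fix $J$ and a label $y$, and let $h=\mathbb I[f=y]$. For $T\subseteq\bar J$, let $c_T(x)=\sum_{U\subseteq J}h^{=T\cup U}(x)$. For fixed $x_J$, these are the components of $h(x_J,\cdot)$, as one sees by writing $I=E_i+(I-E_i)$ for each $i\in J$. Apply Lemma 1 with $p=s$ to the features outside $J$, and then average over $x_J$. For every sign vector $\xi\in\{-1,+1\}^{\bar J}$, this gives

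$$\mathbb E_x\Big|\sum_T\rho^{|T|}\Big(\prod_{i\in T}\xi_i\Big)c_T(x)\Big|^s\le\mathbb E[h^s]=\mathbb P[f=y].$$

Now average over uniform $\xi$. The $L^s$ norm in $\xi$ dominates the $L^2$ norm, and the products $\prod_{i\in T}\xi_i$ are orthonormal. Hence

$$\mathbb E_x\Big(\sum_T\rho^{2|T|}c_T(x)^2\Big)^{s/2}\le\mathbb P[f=y].$$

The inner sum thus exceeds $e^2$ with probability at most $e^{-s}\,\mathbb P[f=y]$. Summing over $y$ and over the at most $(d+1)^k$ sets $J$ gives a total of at most $e^{-3}\delta\le\delta/8$. Finally, $c_T(x)=m_x(T\mid J)$ when $y=f(x)$. ∎

**Proof of Lemma 5.** (a) Let $J$ be inclusion-maximal among the members of $\mathcal F$ contained in $K$. No child of $J$ is contained in $K$. The first identity in (3) also holds for $\tilde v$ and $\tilde m$, so

$$|\tilde v(K)-\tilde v(J)|\le\eta\sum_{\varnothing\ne T\subseteq K\setminus J}\big(k^{-|T|}+2^{-k}\big)\le\eta\big((1+1/k)^k-1\big)+\eta\le3\eta .$$

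(b) Whenever $|J\cup T|\le k$, (4) gives

$$|\tilde m(T\mid J)-m_x(T\mid J)|\le2^k\theta=\eta\,2^{-k}/2.$$

Taking $T=\varnothing$ proves the first claim. The same bound shows that a child $J\cup T$ with $|T|=t$ has $|m_x(T\mid J)|\ge\eta k^{-t}/2$. By Lemma 4, the number of such children of $J$ is at most

$$(2e/\eta)^2(8ks)^{2t}\le\Gamma^t .$$

A member of $\mathcal F$ of size $j\ge1$ is reached by a chain whose step sizes form one of the $2^{j-1}$ compositions of $j$. Each composition accounts for at most $\Gamma^j$ chains. Therefore $|\mathcal F|\le1+\sum_{j=1}^k2^{j-1}\Gamma^j\le(2\Gamma)^k$. ∎

**Proof of Theorem 2.** The exceptional set is the union of those of Theorem 1 and Lemma 4, and has probability less than $\delta$. For any other $x$, the hypotheses of Lemma 5(b) hold with probability at least $2/3$, and the search is then not interrupted.

Let $K^*$ be optimal, let $J\subseteq K^*$ be given by Lemma 5(a), and let $K$ be the output. Then

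$$v_x(K)\ge\tilde v(K)-\frac\eta4\ge\tilde v(J)-\frac\eta4\ge\tilde v(K^*)-\frac{13\eta}4\ge v_x(K^*)-\frac{7\eta}2\ge v_x(K^*)-\epsilon .$$

All queries are made by Algorithm 1, with $1/\theta=8\cdot4^k/\epsilon$. Theorem 1 gives the query bound after enlarging $C$, and shows that this phase meets the time bound.

To process a set $J$, group the sets $S\in\mathcal L$ according to $S\setminus J$. The group sums of $\tilde m$ give all nonzero values $\tilde m(T\mid J)$, including $\tilde v(J)$. This takes time $|\mathcal L|\,\mathrm{poly}(k\ln d)$, and $|\mathcal L|\le Z\le((k+\ln(1/\delta))/\epsilon)^{O(k)}$. At most $(2\Gamma)^k$ sets are processed. Since $s\le(3+k+\ln(1/\delta))\ln(d+1)$ and $\ln^{2k}(d+1)\le(2k)!\,(d+1)$, we have

$$(2\Gamma)^k\le\Big(\frac{k+\ln(1/\delta)}{\epsilon}\Big)^{O(k)}d .$$

Multiplying these bounds completes the proof. ∎

### A.4 Optimality of the Explainer

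**Proof of Theorem 3.** In all three parts, $\Omega=\{0,1\}^d$, and draws from $\mathcal D$ are counted among the explainer's random choices. Since $\delta\le1/4$, the explainer succeeds on a random $x\sim\mathcal D$ with probability at least $\frac34\cdot\frac23=\frac12$.

*Part 1.* Let $\mathcal D$ be uniform, and let $f(z)=(-1)^{z_i}$ for a uniform $i\in[d]$. A set has relevance $1$ if it contains $i$, and $1/2$ otherwise, so a successful output contains $i$. Once $x$ and the random choices are fixed, there are at most $2^Q$ possible outputs. Hence $k2^Q/d\ge1/2$. Since $d\ge ek>2k$, this also shows that $Q\ge1$.

*Part 2.* As $Q\ge1$, we may assume $\Lambda\ge21$. Let $c=\lfloor\Lambda/2\rfloor$, so that $c\ge10$ and $c/9\ge\Lambda/21$. Let $V=[ck]\subseteq[d]$, and let $\mathcal D_i(1)=1/c$ for all $i$. Define $f_0(z)=+1$ exactly when $z_V=\mathbf 1$. For $T\subseteq V$ with $|T|=k$, define $f_T(z)=+1$ exactly when

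$$z_V=\mathbf 1,\qquad\text{or}\qquad z_T=\mathbf 1\ \text{ and }\ z_V\text{ has at most }9k\text{ ones}.$$

Let $E=\{x:x_V=\mathbf 1\}$. Since $\lambda\ge21$, we have $c\ln c\le\lambda/2\le\lambda-3-\ln4$. Thus $\mathcal D(E)=c^{-ck}\ge4\delta$, and for every $T$ the explainer succeeds on $x\sim\mathcal D(\cdot\mid E)$ with probability at least $1/2$.

For $x\in E$ and the classifier $f_T$, Markov's inequality gives $v_x(T)\ge7/8$, because the expected number of ones in $z_{V\setminus T}$ is at most $k$. Any other set of size at most $k$ omits a feature of $T$, and so has relevance at most $1/c$. Hence $T$ is the only $\epsilon$-optimal explanation.

Draw $T$ uniformly. Fix $x\in E$ and the random choices, and run the explainer on $f_0$. Each of its queries distinguishes $f_T$ from $f_0$ for at most $\binom{9k}{k}$ sets $T$. For all the remaining sets, the run on $f_T$ has the same output, which is correct for at most one of them. Therefore

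$$\frac12\le(Q+1)\binom{9k}{k}\Big/\binom{ck}{k}\le2Q\Big(\frac9c\Big)^k\le2Q\Big(\frac{21}{\Lambda}\Big)^k .$$

*Part 3.* Let $\mathcal D$ be uniform, and let $f_0$ be the parity of the first $2k$ features. Draw $w\in\{0,1\}^{2k}$ uniformly, and let $\Delta(z)$ be the Hamming distance between $z_{[2k]}$ and $w$. Define

$$f_w(z)=\begin{cases}+1&\text{if }\Delta(z)\le2k/3,\\-1&\text{if }\Delta(z)\ge4k/3,\\ f_0(z)&\text{otherwise.}\end{cases}$$

For each fixed $z$, Hoeffding's inequality gives $\mathbb P_w[f_w(z)\ne f_0(z)]\le\zeta:=2e^{-k/9}$. Below, relevance refers to $f_w$.

Draw $x$ uniformly. For large $k$, we have $|\Delta(x)-k|\le k/10$ with probability at least $0.99$. Assume this holds. If $f_w(x)=+1$, fix $\lceil0.9k\rceil$ features on which $x$ agrees with $w$. Then $\Delta(z)$ is binomial with mean at most $0.55k$, so these features have relevance at least $0.99$ for large $k$. If $f_w(x)=-1$, the same holds for features on which $x$ disagrees with $w$. It follows that, with probability at least $0.49$, the explainer returns a set of size at most $k$ with relevance at least $0.74$.

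Now fix $x$ and the random choices, and let $K_0$ be the output on $f_0$. The output on $f_w$ differs from $K_0$ with probability at most $Q\zeta$. If $|K_0|\le k$, then $f_0$ is balanced on the subcube $\{z:z_{K_0}=x_{K_0}\}$. Thus $v_x(K_0)\le1/2+W$, where $W$ is the fraction of this subcube on which $f_w\ne f_0$. Since $\mathbb E_w[W]\le\zeta$, Markov's inequality gives

$$0.49\le Q\zeta+\frac{\zeta}{0.24}.$$

Hence $Q\ge0.245\,e^{k/9}-5$, which is at least $e^{k/10}$ for large $k$. ∎
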